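# Distribution-Free Stability of Monge–Kantorovich Ranks with Spherical Uniform or Bounded-Variation References

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, altering a fraction $\varepsilon$ of a distribution moves ranks by at most $\varepsilon$, whatever the distribution. Transport-based conformal prediction lacks a multivariate counterpart of this fact. We prove one for Monge–Kantorovich ranks in dimension $d\ge2$, computed against a continuous reference rather than a finite grid. Nothing is assumed on the scores. For the spherical uniform reference, and for its positive version used in classification, a perturbation of size $\varepsilon$ in total variation moves ranks on average by at most $C_d\,\varepsilon^{1/(d-1)}\log(e/\varepsilon)$. Every compactly supported reference density of bounded variation is stable with Hölder exponent $1/(2d)$. The exponent is $1/(d-1)$ if the density is also bounded above and below on a convex support. The order $1/d$ is optimal for both classes: for $d\ge16$ we construct a smooth positive reference on the cube whose exponent is at most $25/(d-1)$. The upper bounds follow from a single weighted inequality with sharp constant, proved by compensated integrability. We deduce robustness of quantile regions and a guarantee for reusing calibration scores without splitting.

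## 1 Introduction

Conformal prediction turns the ranks of non-conformity scores into prediction sets. For vector-valued scores, Thurin, Nadjahi and Boyer (2025) and Klein et al. (2025) proposed to use Monge–Kantorovich (MK) ranks (Chernozhukov et al., 2017; Hallin et al., 2021). These ranks are obtained by transporting the scores optimally onto a reference distribution.

Thurin et al. single out two properties of univariate ranks that such a method should inherit: distribution-freeness and stability. The first holds by construction. They regard the second as an unsettled question in optimal transport, and split the calibration set to avoid it.

In dimension one, stability is the inequality
$$
\|F_P-F_Q\|_\infty\le \mathrm{TV}(P,Q), \tag{1}
$$
valid for all distributions $P$ and $Q$. A multivariate version suited to conformal prediction must be just as uniform. Scores may be discrete, heavy-tailed or very anisotropic, and classification scores lie on a union of hyperplanes.

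Most stability theorems in optimal transport concern the quantile map, which goes in the opposite direction, and depend on the scale of the scores. The closest result that we know for the rank map is due to Kolesnikov (2004). It requires a strongly log-concave reference and is stated in relative entropy. The references of Thurin et al. are not log-concave, and their densities are unbounded.

**Contributions.** We prove a weighted inequality for rank maps onto any compactly supported density of bounded variation (Theorem 2.4). For the uniform reference on the unit cube and absolutely continuous $P,Q$, it states that each coordinate of the rank map satisfies
$$
\|R_{P,j}-R_{Q,j}\|_{L^{1/(d-1)}(P\wedge Q)}\le \mathrm{TV}(P,Q).
$$
This extends (1) with the same constant. The inequality gives Hölder stability, uniformly over all score distributions, for all these references and for the two references of Thurin et al. (Theorem 2.5).

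The exponent depends only on the dimension. We show that its order $1/d$ cannot be improved over this class of references, even for smooth positive densities on the cube (Section 3). Section 4 draws consequences for conformal prediction. Proofs are in Appendix A, and related works are discussed in Appendix B.

## 2 Methodology

### 2.1 Setting

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. The *reference* $\mu$ is a compactly supported probability density on $\mathbb R^d$, identified with its measure. We write $P\wedge Q$ for the largest measure below both $P$ and $Q$, so that $\mathrm{TV}(P,Q)=1-(P\wedge Q)(\mathbb R^d)$. The 1-Wasserstein distance is $W_1$.

**Example 1 (Multi-output regression).** The *spherical uniform* reference is the law of $r\vartheta$, where $r$ is uniform on $[0,1]$ and $\vartheta$ is independent and uniform on the unit sphere. Its density is proportional to $N(u)^{1-d}$ on the unit ball, with $N(u)=\|u\|$.

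**Example 2 (Classification).** The *positive* reference takes $\vartheta$ uniform on the probability simplex. Its density is proportional to $N(u)^{1-d}$ on $\{u\in\mathbb R_+^d:N(u)\le1\}$, with $N(u)=\|u\|_1$.

In both examples, the level $N(U)$ of $U\sim\mu$ is uniform on $[0,1]$.

### 2.2 Optimal transport toolbox

We use two classical facts. For a convex function $\phi$, the symbol $D^2\phi$ denotes its Hessian, defined almost everywhere.

**(F1)** (Brenier, 1991; McCann, 1995.) For every probability measure $P$, exactly one coupling of $\mu$ and $P$ has cyclically monotone support. It is the law of $(U,T_P(U))$, where $T_P$ is the gradient of a convex function. If $P$ has a density, $T_P$ has an almost everywhere inverse $R_P=\nabla\phi_P$. The potential $\phi_P$ can be taken convex and Lipschitz on $\mathbb R^d$, with gradient in the convex hull of $\operatorname{supp}\mu$.

**(F2)** (McCann, 1997.) For every convex $\phi:\mathbb R^d\to\mathbb R$ and Borel $f\ge0$,
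$$
\int f(\nabla\phi)\det D^2\phi\,dx\le\int f\,du .
$$
If $P$ has density $p$, then $p=\mu(\nabla\phi_P)\det D^2\phi_P$ holds $P$-almost everywhere.

**Definition 2.1 (MK ranks).** The *rank law* $\mathsf R_P(s)$ of a score $s$ is the conditional law of $U\sim\mu$ given $T_P(U)=s$.

If $P$ has a density, $\mathsf R_P(s)$ is the point mass at $R_P(s)$. If $P$ is an empirical measure, it is $\mu$ conditioned on the convex cell sent to $s$. Drawing from it gives the randomized ranks of Ghosal and Sen (2022).

**Definition 2.2 (Stability modulus).** For $\varepsilon\in(0,1]$, let
$$
\Omega_\mu(\varepsilon)=\sup_{\mathrm{TV}(P,Q)\le\varepsilon}\ \int W_1\big(\mathsf R_P(s),\mathsf R_Q(s)\big)\,(P\wedge Q)(ds),
$$
where $P$ and $Q$ range over all probability measures on $\mathbb R^d$.

For instance, replace $k$ out of any $n$ scores by arbitrary values. The rank laws of the remaining scores then move by at most $n\,\Omega_\mu(k/n)$ in total.

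**Remark 2.3 (Finite grids).** The assignment of $n$ scores to the random vectors $U_i=(i/n)\vartheta_i$, with independent $\vartheta_i$ uniform on the sphere, is not stable in this way. Take distinct scores on the first axis. They are matched with the $U_i$ sorted by first coordinate. Replacing the smallest score by a new largest one moves every other score to the adjacent reference vector. Given their first coordinates, the $U_i$ have independent symmetric second coordinates, so the expected total displacement is of order $n$. This is why we work with the reference itself.

### 2.3 A weighted inequality for rank maps

Let $\nu\ge0$ be a compactly supported function of bounded variation (BV). Let $V_k(\nu)$ be half the total mass of the measure $|\partial_k\nu|$. For points $u,u'$ where $\nu$ is positive, set
$$
\omega_\nu(u,u')=\left(\int_0^1\nu\big((1-t)u+tu'\big)\Big[(1-t)\nu(u)^{-1/d}+t\,\nu(u')^{-1/d}\Big]^{d-1}dt\right)^{\frac d{d-1}}.
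$$

**Theorem 2.4 (Weighted inequality).** *Let $\phi_0,\phi_1$ be convex Lipschitz functions on $\mathbb R^d$. Let $\pi$ be measurable, with*
$$
0\le\pi\le\nu(\nabla\phi_i)\det D^2\phi_i\quad\text{a.e., for } i=0,1 .
$$
*Put $\varepsilon=\int\nu-\int\pi$. Then, for each coordinate $j$,*
$$
\left(\int \omega_\nu(\nabla\phi_0,\nabla\phi_1)\,|\partial_j\phi_1-\partial_j\phi_0|^{\frac1{d-1}}\,\pi\,dx\right)^{d-1}\le\varepsilon\prod_{k\ne j}V_k(\nu). \tag{2}
$$

If $\mu$ is BV and $P,Q$ have densities $p,q$, then (F2) allows the choice $\nu=\mu$ and $\pi=p\wedge q$. In that case $\varepsilon=\mathrm{TV}(P,Q)$.

The idea of the proof is that $\xi=\phi_1-\phi_0$ solves a linear equation $\operatorname{div}(a\nabla\xi)=q-p$. The matrix field $a$ can be arbitrarily degenerate. However, its columns have divergence bounded in $L^1$ by the variation of the reference, whatever the scores. A variant of the determinant inequality of Serre (2018), applied to $d-1$ columns of $a$ and to the flux $a\nabla\xi$, then controls the remaining derivative of $\xi$.

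### 2.4 Stability guarantees

**Theorem 2.5 (Distribution-free stability).** *Let $d\ge2$ and $\varepsilon\in(0,1]$.*

*(a) If $\mu$ is uniform on $[0,1]^d$, then for all absolutely continuous $P,Q$ and each $j$,*
$$
\left(\int|R_{P,j}-R_{Q,j}|^{\frac1{d-1}}\,d(P\wedge Q)\right)^{d-1}\le \mathrm{TV}(P,Q).
$$
*The constant $1$ on the right is optimal.*

*(b) If $\mu$ is BV and is bounded above and away from zero on a compact convex support, then $\Omega_\mu(\varepsilon)\le C_\mu\,\varepsilon^{1/(d-1)}$.*

*(c) If $\mu$ is any compactly supported BV density, then $\Omega_\mu(\varepsilon)\le C_\mu\,\varepsilon^{1/(2d)}$.*

*(d) If $\mu$ is the spherical uniform or the positive reference, then*
$$
\Omega_\mu(\varepsilon)\le C_d\,\varepsilon^{1/(d-1)}\log(e/\varepsilon).
$$

In (c), the support may be disconnected, and the density may vanish or be unbounded. The references in (d) are not BV, since their variation diverges logarithmically at the origin. They can still be treated because the variation enters (2) as a factor and does not affect the exponent.

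## 3 Optimality of the Exponent

The exponents above deteriorate with the dimension. For general references this is unavoidable.

**Theorem 3.1 (Lower bound).** *For every $d\ge16$, there are a smooth positive probability density $\mu$ on $[0,1]^d$ and a constant $c>0$ such that, for all small $\varepsilon$,*
$$
\Omega_\mu(\varepsilon)\ge c\,\varepsilon^{25/(d-1)} .
$$

For $d\ge16$, the best exponent valid for all references in Theorem 2.5(b) therefore lies between $1/(d-1)$ and $25/(d-1)$. For the class in (c), it lies between $1/(2d)$ and $25/(d-1)$.

The construction uses hierarchically clustered scores, whose cells arise from successive hyperplane cuts. Each cut multiplies the deformation of a cell by at least $1+c/d$, at the cost of a fraction $O(1/d^2)$ of the mass.

**Remark 3.2 (Some regularity is needed).** On the cube, let $\mu(u)=1+f(u_1)(2u_2-1)$ with $|f|\le1/2$. Let $P$ be uniform on the segment $[0,1]$ of the first axis, and let $Q$ be its shift by $\varepsilon$ along that axis. Then $\mathsf R_P(s)$ is $\mu$ conditioned on $u_1=s_1$, and its second coordinate has mean $1/2+f(s_1)/6$. Hence
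$$
\Omega_\mu(\varepsilon)\ge\frac16\int_\varepsilon^1|f(t)-f(t-\varepsilon)|\,dt .
$$
So continuity and two-sided bounds on $\mu$ imply no power rate. In the plane, a reference of this form has $\Omega_\mu(\varepsilon)=O(\varepsilon)$ if and only if $f$ is BV.

## 4 Conformal Prediction

In this section, $\mu$ is one of the references of Examples 1 and 2. Its level function $N$ is $L$-Lipschitz, with $L=1$ or $L=\sqrt d$.

### 4.1 Quantile regions are robust

For absolutely continuous $P$, the MK quantile region is $\mathcal Q_P(\alpha)=\{s:N(R_P(s))\le\alpha\}$.

**Corollary 4.1.** *If $P,Q$ are absolutely continuous and $\mathrm{TV}(P,Q)\le\varepsilon\le 1$, then*
$$
\int_0^1P\big(\mathcal Q_P(\alpha)\,\triangle\,\mathcal Q_Q(\alpha)\big)\,d\alpha\le\varepsilon+L\,\Omega_\mu(\varepsilon).
$$

Indeed, the left side equals $\int|N(R_P)-N(R_Q)|\,dP$, and $P-P\wedge Q$ has mass at most $\varepsilon$.

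Here $Q$ may be a contaminated version of $P$ or a density estimate. For adaptive methods such as OT-CP+, take for $P$ the law of the score given $X=x$, and for $Q$ its law given that $X$ is near $x$. The corollary then bounds the population error caused by pooling neighbors. It needs neither density bounds nor a convex support for the scores.

### 4.2 Calibration scores can be reused

Let $Z_i=(X_i,Y_i)$ be calibration pairs with scores $S_i=s(X_i,Y_i)$ and empirical score law $P_n$. For a candidate score $s$, put $P_n^s=(nP_n+\delta_s)/(n+1)$. With an independent uniform variable $V$ on $[0,1]$, define
$$
\widehat{\mathcal C}_\alpha(x)=\Big\{y:\ V\le \mathsf R_{P_n^{s}}(s)\big(\{N\le\alpha\}\big)\ \text{ for } s=s(x,y)\Big\}.
$$
This is a semi-discrete form of the candidate-augmented construction of Ndiaye (2025). Under exchangeability its marginal coverage is exactly $\alpha$, because the rank laws of the $n+1$ scores average to $\mu$.

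Stability shows that its coverage on any fixed group can be read from the same scores that define the transport. For a measurable weight $g$ with values in $[0,1]$, such as the indicator of a label, let
$$
\mathrm{Out}_g(\alpha)=\mathbb E\Big[g(Z_{\rm test})\,\mathbf 1\{Y_{\rm test}\in\widehat{\mathcal C}_\alpha(X_{\rm test})\}\ \Big|\ Z_1,\dots,Z_n\Big],
$$
$$
\mathrm{In}_g(\alpha)=\frac1n\sum_{i=1}^n g(Z_i)\,\mathsf R_{P_n}(S_i)\big(\{N\le\alpha\}\big).
$$

**Theorem 4.2 (No splitting).** *Suppose that $Z_1,\dots,Z_n,Z_{\rm test}$ are i.i.d. with an arbitrary law, and that $n\ge2$. For every fixed $g$,*
$$
\int_0^1\mathbb E\big(\mathrm{Out}_g(\alpha)-\mathrm{In}_g(\alpha)\big)^2d\alpha\le\frac1{2n}+8L\,\Omega_\mu(2/n)\le C_d\,n^{-1/(d-1)}\log n .
$$

For $g\equiv1$ we have $\mathrm{In}_g(\alpha)=\alpha$. The theorem then controls calibration-conditional coverage, on average over the level.

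## 5 Conclusion and perspectives

MK ranks inherit a distribution-free form of the stability of univariate ranks. This holds for the two references of transport-based conformal prediction and for all compactly supported BV references. Over the latter class, the optimal exponent has order $1/d$.

Two questions are not settled here. Theorem 3.1 uses a specially designed reference, so the exponent of the spherical uniform reference itself may exceed $1/(d-1)$. We also do not know whether $\Omega_\mu(\varepsilon)\to0$ for every compactly supported density $\mu$.

## A Proofs

We use twice that the gradients and Hessians of the mollifications of a convex function converge almost everywhere to its gradient and Hessian.

### A.1 Proof of Theorem 2.4 (weighted inequality)

For $\Xi(x)=x$, the next lemma is a form of the inequality of Serre (2018), and we follow his transport argument. The map $\Xi$ need not be injective, and its Jacobian may change sign.

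**Lemma A.1.** *Let $a$ be a smooth, compactly supported field of symmetric positive semidefinite matrices on $\mathbb R^d$. Let $\Xi:\mathbb R^d\to\mathbb R^d$ be smooth. Then*
$$
\left(\int\big(\det a\;|\det D\Xi|\big)^{\frac1{d-1}}dx\right)^{d-1}\le\prod_{k=1}^d\frac12\big\|\operatorname{div}(a\nabla\Xi_k)\big\|_{L^1}.
$$

*Proof.* Put $J=|\det D\Xi|$, $f=(J\det a)^{1/(d-1)}$ and $I=\int f$. We may assume $I>0$. Fix numbers $G_k>\|\operatorname{div}(a\nabla\Xi_k)\|_{L^1}$, and let $B=\prod_k[-1/G_k,1/G_k]$.

The function $f$ vanishes where $J$ does. By the area formula, the image of $f\,dx$ under $\Xi$ therefore has the density
$$
h(y)=\sum_{x:\ \Xi(x)=y,\ J(x)>0}\frac{f(x)}{J(x)} .
$$
Let $\Theta$ be a convex potential, with gradient in $B$, that transports $h/I$ to the uniform law on $B$. By (F2), for $f\,dx$-almost every $x$,
$$
\det D^2\Theta(\Xi(x))=\frac{|B|}{I}\,h(\Xi(x))\ge\frac{|B|}{I}\,\frac{f(x)}{J(x)}. \tag{3}
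$$

Let $\Theta_r$ be a mollification of $\Theta$. It is convex, and its gradient lies in $B$. Integration by parts gives
$$
\int\operatorname{tr}\big(D^2\Theta_r(\Xi)\,D\Xi\,a\,D\Xi^{\top}\big)dx=-\sum_k\int\partial_k\Theta_r(\Xi)\,\operatorname{div}(a\nabla\Xi_k)\,dx\le d .
$$
For positive semidefinite matrices, $\operatorname{tr}(MM')\ge d(\det M\det M')^{1/d}$. Apply this, let $r\to0$, and use Fatou's lemma and (3):
$$
1\ge\int\Big(\frac{|B|}{I}\,\frac fJ\,J^2\det a\Big)^{1/d}dx=\Big(\frac{|B|}{I}\Big)^{1/d}\int f\,dx .
$$
Thus $I^{d-1}\le1/|B|=\prod_k(G_k/2)$. Let each $G_k$ decrease to its lower bound. ∎

*Proof of Theorem 2.4.* Write $\phi_t=(1-t)\phi_0+t\phi_1$, $\xi=\phi_1-\phi_0$, $U_t=\nabla\phi_t$ and $A_t=D^2\phi_t$.

**Step 1: the smooth case.** Suppose first that $\nu$ is smooth, and that $\phi_0,\phi_1$ are smooth and uniformly convex instead of Lipschitz. Each $U_t$ is then a diffeomorphism of $\mathbb R^d$. Define
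$$
p_t=\nu(U_t)\det A_t,\qquad a_t=\nu(U_t)\operatorname{cof}A_t,\qquad a=\int_0^1a_t\,dt .
$$
The field $a$ is smooth, compactly supported and positive semidefinite. The columns of $\operatorname{cof}A_t$ are divergence-free, and $A_t\operatorname{cof}A_t=(\det A_t)\,\mathrm{Id}$. Hence
$$
\operatorname{div}(a_te_k)=(\partial_k\nu)(U_t)\det A_t,
$$
$$
\operatorname{div}(a_t\nabla\xi)=\langle\nabla\nu(U_t),\nabla\xi\rangle\det A_t+\nu(U_t)\operatorname{tr}(\operatorname{cof}A_t\,D^2\xi)=\partial_tp_t .
$$
Integrating in $t$ and changing variables, we get
$$
\tfrac12\|\operatorname{div}(ae_k)\|_{L^1}\le V_k(\nu),\qquad \tfrac12\|\operatorname{div}(a\nabla\xi)\|_{L^1}=\tfrac12\|p_1-p_0\|_{L^1}=\int\nu-\int p_0\wedge p_1 .
$$
By concavity of $\det^{1/d}$ on positive semidefinite matrices,
$$
(\det a)^{1/d}\ge H_\nu:=\int_0^1\nu(U_t)\,(\det A_t)^{\frac{d-1}d}\,dt .
$$
Apply Lemma A.1 with $\Xi_k(x)=x_k$ for $k\ne j$ and $\Xi_j=\xi$, so that $|\det D\Xi|=|\partial_j\xi|$. This gives
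$$
\left(\int H_\nu^{\frac d{d-1}}\,|\partial_j\xi|^{\frac1{d-1}}dx\right)^{d-1}\le\Big(\int\nu-\int p_0\wedge p_1\Big)\prod_{k\ne j}V_k(\nu). \tag{4}
$$

**Step 2: general potentials.** Keep $\nu$ smooth, and let $\phi_0,\phi_1$ be convex and Lipschitz. Apply (4) to their mollifications at scale $r$, each increased by $r\|x\|^2/2$. Gradients and Hessians converge almost everywhere as $r\to0$. Fatou's lemma, applied to the left side and to $\int p_0\wedge p_1$, shows that (4) holds for $\phi_0,\phi_1$.

**Step 3: general $\nu$.** The mollifications $\nu_\ell$ of $\nu$ have the same integral, satisfy $V_k(\nu_\ell)\le V_k(\nu)$, and converge to $\nu$ outside a null set.

On $\{\pi>0\}$ we have $\det A_t>0$ for all $t$. By (F2), for each $t$ the point $U_t(x)$ avoids that null set for almost every $x\in\{\pi>0\}$. Apply (4) to $\nu_\ell$, restrict both integrals over $x$ to $\{\pi>0\}$, and let $\ell\to0$. Fubini's theorem and Fatou's lemma give
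$$
\left(\int_{\{\pi>0\}}H_\nu^{\frac d{d-1}}\,|\partial_j\xi|^{\frac1{d-1}}dx\right)^{d-1}\le\varepsilon\prod_{k\ne j}V_k(\nu).
$$

Finally, concavity of $\det^{1/d}$ and the hypothesis on $\pi$ give
$$
(\det A_t)^{1/d}\ge\pi^{1/d}\big[(1-t)\nu(U_0)^{-1/d}+t\,\nu(U_1)^{-1/d}\big].
$$
Therefore $H_\nu^{d/(d-1)}\ge\pi\,\omega_\nu(U_0,U_1)$, which proves (2). ∎

### A.2 Proof of Theorem 2.5 (stability guarantees)

**Lemma A.2.** *The supremum defining $\Omega_\mu(\varepsilon)$ is unchanged if it is restricted to absolutely continuous $P,Q$.*

*Proof.* Fix $P,Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$, and put $M=P\wedge Q$. Let $\zeta$ be a standard Gaussian vector. Let $P_k,Q_k,M_k$ be the convolutions of $P,Q,M$ with the law of $\zeta/k$. Then $M_k\le P_k\wedge Q_k$ and $\mathrm{TV}(P_k,Q_k)\le\varepsilon$.

Take $S\sim P$ independent of $\zeta$. Cyclical monotonicity is preserved under weak limits. By the uniqueness in (F1), the law of $(S,R_{P_k}(S+\zeta/k))$ thus converges to $P(ds)\,\mathsf R_P(s)(du)$. The first marginal is fixed, so the convergence persists after multiplication by the bounded density $dM/dP$, as one sees by approximating it in $L^1(P)$ by continuous functions. The same holds for $Q$.

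Let $\gamma_k$ be the image of $M\otimes\mathrm{Law}(\zeta)$ under
$$
(s,\zeta)\mapsto\big(s,\ R_{P_k}(s+\zeta/k),\ R_{Q_k}(s+\zeta/k)\big).
$$
The sequence $(\gamma_k)$ is tight. Any limit point $\gamma$ couples $\mathsf R_P(s)$ and $\mathsf R_Q(s)$ for $M$-almost every $s$. Since ranks are bounded,
$$
\int W_1(\mathsf R_P,\mathsf R_Q)\,dM\le\int\|u-u'\|\,d\gamma\le\limsup_k\int\|R_{P_k}-R_{Q_k}\|\,d(P_k\wedge Q_k).\qquad∎
$$

*Proof of Theorem 2.5.* By Lemma A.2, we may assume that $P,Q$ have densities $p,q$. Put $\phi_0=\phi_P$, $\phi_1=\phi_Q$ and $\pi=p\wedge q$, and keep the notation $U_t,A_t$. Let $D$ be the diameter of $\operatorname{supp}\mu$. On $\{\pi>0\}$,
$$
\|U_1-U_0\|\le D^{\frac{d-2}{d-1}}\sum_j|U_{1,j}-U_{0,j}|^{\frac1{d-1}}. \tag{5}
$$

**(a)** For the cube, $\omega_\mu=1$ and $V_k(\mu)=1$, so the claim is (2). If $P=\mu$ and $Q$ is its shift by $\varepsilon e_j$, the two sides equal $(1-\varepsilon)^{d-1}\varepsilon$ and $\varepsilon$. Letting $\varepsilon\to0$ proves optimality.

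**(b)** If $\lambda\le\mu\le\Lambda$ on a convex support, then $\omega_\mu\ge\lambda^{d/(d-1)}/\Lambda$ there. Combine (2) and (5).

**(c)** Let $K$ be the total variation of $\mu$. For $t\le1/2$,
$$
\pi/\mu(U_0)\le\det A_0\le2^d\det A_t .
$$
Hence, for a mollification $\mu_\ell$ and $t\le 1/2$, (F2) gives
$$
\int\frac{|\mu_\ell(U_t)-\mu_\ell(U_0)|}{\mu(U_0)}\,\pi\,dx\le2^dD\int_0^t\!\!\int\|\nabla\mu_\ell(U_{t'})\|\det A_{t'}\,dx\,dt'\le2^dDKt .
$$
By Fatou's lemma, as in Step 3 above, the same bound holds with $\mu$ in place of $\mu_\ell$.

Fix $\tau\le1/2$. Markov's inequality shows that
$$
\frac1\tau\int_0^\tau\mu(U_t)\,dt\ge\frac{\mu(U_0)}2
$$
outside a set of $\pi$-mass at most $2^dDK\tau$. Also, $\mu(U_0)\ge\tau$ outside a set of $\pi$-mass at most $\tau|\operatorname{supp}\mu|$. Outside both sets,
$$
\omega_\mu(U_0,U_1)^{\frac{d-1}d}\ge2^{-d}\,\tau\,\mu(U_0)^{1/d}\ge2^{-d}\,\tau^{\frac{d+1}d}.
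$$
By (2) and (5),
$$
\int\|U_1-U_0\|\,\pi\,dx\le C_\mu\Big(\tau+\tau^{-\frac{d+1}{d-1}}\,\varepsilon^{\frac1{d-1}}\Big).
$$
Take $\tau=\frac12\varepsilon^{1/(2d)}$.

**(d)** Write $\mu=c\,N^{1-d}$ on its convex support $\mathcal U$. Define
$$
h=\max(N,\varepsilon),\qquad\nu=c\,h^{1-d}\,\mathbf 1_{\mathcal U},\qquad\pi'=\pi\,\mathbf 1\{N(U_0)\ge\varepsilon,\ N(U_1)\ge\varepsilon\}.
$$
Since $N$ is uniform under $\mu$, we have $\int(\pi-\pi')\le2\varepsilon$. Theorem 2.4 applies to $(\nu,\pi')$, with $\int\nu-\int\pi'\le3\varepsilon$.

On $\mathcal U$ we have $h\le1$, so $\nu^{-1/d}\ge c^{-1/d}h$. As $h$ is convex, the integrand defining $\omega_\nu$ is at least $c^{1/d}$. Thus $\omega_\nu\ge c^{1/(d-1)}$.

The function $\nu$ is unimodal along every line, so its variation on a line is twice its supremum there. Since $N(u)\ge\|u\|$,
$$
V_k(\nu)\le c\int_{\{y\in\mathbb R^{d-1}:\ \|y\|\le1\}}\max(\|y\|,\varepsilon)^{1-d}\,dy\le C_d\log(e/\varepsilon).
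$$
Now (2) and (5) bound $\int\|U_1-U_0\|\,\pi'\,dx$ by $C_d\,\varepsilon^{1/(d-1)}\log(e/\varepsilon)$. The remaining mass contributes at most $2D\varepsilon$. ∎

### A.3 Proof of Theorem 3.1 (lower bound)

A *nested partition* is obtained by cutting the cube with a hyperplane, then cutting some of the pieces, and so on finitely many times. All its cells are required to have positive $\mu$-mass. Two nested partitions are *parallel* if they have the same binary tree and the same oriented normal at each node.

**Lemma A.3.** *If $(C_i)$ and $(C_i')$ are parallel nested partitions with $\frac12\sum_i|\mu(C_i)-\mu(C_i')|\le\varepsilon$, then*
$$
\Omega_\mu(\varepsilon)\ge\sum_i\min\{\mu(C_i),\mu(C_i')\}\;W_1\big(\mu(\cdot\mid C_i),\mu(\cdot\mid C_i')\big).
$$

*Proof.* Let $n_v$ be the normal at node $v$, and let $|v|$ be its depth. To leaf $i$ attach the score
$$
s_i^h=\sum_{v\text{ ancestor of }i}\pm h^{|v|}n_v ,
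$$
where the sign records the side of the cut that contains $C_i$. These scores are distinct for small $h$. Put $P^h=\sum_i\mu(C_i)\delta_{s_i^h}$.

We claim that the transport cells of $P^h$ converge in $\mu$-measure to the $C_i$ as $h\to0$. We argue from the root downwards. Suppose that the union of the transport cells below $v$ converges to the piece $C_v$. The plan restricted to this union is cyclically monotone. It stays so when the contribution of the ancestors of $v$ is subtracted from the scores and the result is divided by $h^{|v|}$.

The rescaled scores converge to $\pm n_v$. The only cyclically monotone plan from $\mu|_{C_v}$ to these two points, with the prescribed masses, is given by the cut at $v$. The indicators of the two sub-unions therefore converge weakly to those of the two children. Since the limits are indicators, they converge in measure, which proves the claim.

The same scores serve for $Q^h=\sum_i\mu(C_i')\delta_{s_i^h}$, and $\mathrm{TV}(P^h,Q^h)\le\varepsilon$. Let $h\to0$. ∎

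**Boxes.** Let $m=\lfloor d/2\rfloor\ge8$, and write $u=(y,z)\in[0,1]^m\times[0,1]^{d-m}$. The reference will be $\mu(y,z)=\rho(z)$. Put
$$
\Sigma=\{z\in[0,1]^{d-m}:z_1+\dots+z_m\le1\}.
$$
All affine functions below depend only on $z_1,\dots,z_m$. They are determined by their values at $0,e_1,\dots,e_m$.

A *box* is a set
$$
\{(y,z):z\in\Sigma,\ \ l_j(z)\le y_j\le l_j(z)+w_j(z)\ \text{ for } j\le m\},
$$
with $l_j,w_j$ affine and $w_j>0$ on $\Sigma$. Its mass is $\int_\Sigma\prod_jw_j\,d\rho$.

A *pair* consists of two boxes of equal mass with parallel corresponding facets. Their widths are $w_j$ and $w_j+\delta_j$, for a constant vector $\delta\in\mathbb R^m$.

To *cut* a pair in direction $j$, write $w_j=w_j^++w_j^-$ with both terms affine and positive, and cut the first box accordingly. Cut the second box by the parallel hyperplane for which both children are again pairs. The children keep $\delta_k$ for $k\ne j$, while
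$$
\delta_j^\pm=\frac{\int_\Sigma w_j^\pm\Big[\prod_{k\ne j}w_k-\prod_{k\ne j}(w_k+\delta_k)\Big]d\rho}{\int_\Sigma\prod_{k\ne j}(w_k+\delta_k)\,d\rho}. \tag{6}
$$
Equality of the parent masses gives $\delta_j^++\delta_j^-=\delta_j$. For small $\delta$, all widths remain positive.

Given $\theta\in(0,1)$, call a pair *standard* if
$$
w_j(z)=s_j\big(1-(1-\theta)z_j\big)
$$
for some numbers $s_j>0$. Its *deformation* is $\sum_j|\delta_j|/s_j$. Its mass is a fixed multiple of $\prod_js_j$.

**Lemma A.4 (Amplification).** *Put $\kappa=25/(2m)$. There are $\theta\in(0,1)$, a smooth positive probability density $\rho$, and constants $\lambda>1$, $\Lambda<\infty$, $\tau>0$ with the following property.*

*Every standard pair with deformation $\Delta\in(0,\tau]$ can be divided by finitely many cuts so that a fraction at least $\lambda^{-\kappa}$ of its mass lies in standard pairs with deformation in $[\lambda\Delta,\Lambda\Delta]$.*

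*Proof.* By rescaling $y$, we may assume that $s_j=1$ at the root.

**Step 1: a limiting model.** We only use boxes with $w_j(e_j)=\theta w_j(0)$. For such a box, put $s_j=w_j(0)$ and $r_{jk}=w_j(e_k)/s_j$ for $k\ne j$. The box is standard when all $r_{jk}$ equal $1$.

Linearize (6) at $\delta=0$, and evaluate the coefficients at $\theta=0$ and at the measure $\rho_*=\frac1m\sum_{b=1}^m\delta_{e_b}$. Then
$$
\int\prod_{j\ne k}w_j\,d\rho_*=\frac1m\prod_{j\ne k}w_j(e_k)>0,
$$
because each term with $b\ne k$ contains the factor $w_b(e_b)=0$. In terms of
$$
\varphi_k=\frac{\delta_k}{s_k}\prod_{j\ne k}r_{jk},
$$
equality of masses becomes $\sum_k\varphi_k=0$.

In this model, a cut in direction $j$ multiplies each $\varphi_k$ with $k\ne j$ by the same factor as $r_{jk}$. It then resets $\varphi_j$ so that the sum vanishes. For a standard pair, the deformation is $\|\varphi\|_1$.

**Step 2: amplifying cuts.** Put $\eta=4/m\le1/2$. Given $\varphi$, choose $j$ with $|\varphi_j|\le\|\varphi\|_1/m$, and signs $\sigma_k$ with $\sigma_k\varphi_k=|\varphi_k|$. Cut in direction $j$ so that the two children have
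$$
s_j^\pm=s_j/2,\qquad r_{jk}^\pm=(1\pm\eta\sigma_k)\,r_{jk}.
$$
Write $S'=\sum_{k\ne j}|\varphi_k|$. Since $\sum_{k\ne j}\varphi_k=-\varphi_j$,
$$
\sum_{k\ne j}|\varphi_k^\pm|=S'\mp\eta\varphi_j,\qquad\varphi_j^\pm=\varphi_j\mp\eta S' .
$$
Both children therefore satisfy
$$
\|\varphi^\pm\|_1\ge(1+\eta)(S'-|\varphi_j|)\ge\Big(1+\frac4m\Big)\Big(1-\frac2m\Big)\|\varphi\|_1\ge\Big(1+\frac1m\Big)\|\varphi\|_1 .
$$
Repeat this on all descendants to depth $T$. Each of the $2^T$ leaves has $\prod_js_j=2^{-T}$.

Follow a uniformly random branch, and let $T_j$ count its cuts in direction $j$. At its leaf,
$$
\log r_{jk}=\frac{T_j}2\log(1-\eta^2)+\frac{X_{jk}}2\log\frac{1+\eta}{1-\eta},
$$
where $X_{jk}$ is a sum of $T$ martingale differences bounded by $1$. By Chebyshev's inequality, at least three quarters of the leaves satisfy $|X_{jk}|\le2m\sqrt T$ for all $j\ne k$. On those leaves,
$$
(1-\eta^2)^{T_j/2}\,e^{-2m\sqrt T}\le r_{jk}\le e^{2m\sqrt T}. \tag{7}
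$$

**Step 3: restoring the shape.** On each leaf satisfying (7), cut once in each direction $j=1,\dots,m$. Keep the child whose $j$-th width is standard, with
$$
s_j'=\tfrac12s_j\min\big\{1,\min_{k\ne j}r_{jk}\big\}.
$$
This divides $\varphi_k$ by $r_{jk}$ for $k\ne j$. Since $|\varphi_j|\le\|\varphi\|_1/2$, it multiplies $\|\varphi\|_1$ by at least $\frac12e^{-2m\sqrt T}$.

We end with standard pairs whose deformation has been multiplied by at least $\lambda_T$, and whose products $\prod_js_j$ sum to at least $p_T$. Here
$$
\lambda_T=(1+1/m)^Te^{-O_m(\sqrt T)},\qquad p_T=(1-\eta^2)^{T/2}e^{-O_m(\sqrt T)} .
$$
For $m\ge8$,
$$
\frac{-\frac12\log(1-\eta^2)}{\log(1+1/m)}\le\frac{32/(3m^2)}{8/(9m)}=\frac{12}m<\kappa .
$$
We can thus fix $T$ such that $\lambda:=\lambda_T/2>1$ and $p_T\ge\lambda^{-\kappa}$.

**Step 4: leaving the limiting model.** For this $T$, only finitely many trees occur, since each is determined by finitely many choices of directions and signs.

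By (6), the vector $\delta$ at any node is a rational function of the root vector, of $\theta$, and of finitely many moments of the normalized restriction $\rho_\Sigma$ of $\rho$ to $\Sigma$. This function is smooth near $(\delta,\theta,\rho_\Sigma)=(0,0,\rho_*)$ and vanishes at $\delta=0$. It therefore differs from its value in the limiting model by $o(\|\delta\|_1)$ as $(\delta,\theta,\rho_\Sigma)\to(0,0,\rho_*)$.

In the same limit, equality of the root masses gives $\sum_k\delta_k=o(\|\delta\|_1)$. Use the tree built for the orthogonal projection of $\delta$ on $\{\sum_k\varphi_k=0\}$. In a neighborhood of $(0,0,\rho_*)$, its selected leaves have deformation between $\lambda\|\delta\|_1$ and $\Lambda\|\delta\|_1$, for some constant $\Lambda$.

Fix $\theta>0$ and a smooth positive $\rho$ in that neighborhood. Then choose $\tau$ so small that $\delta$ stays in the neighborhood and all widths stay positive. The mass of a standard box is proportional to $\prod_js_j$ for every $\rho$, so the selected mass fraction is at least $p_T$. ∎

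*Proof of Theorem 3.1.* Take $\mu(y,z)=\rho(z)$ with $\rho$ from Lemma A.4. Start from the standard box with $l_j=1/4$ and $s_j=1/2$. By the implicit function theorem, for all small $\varepsilon$ it belongs to a pair with deformation $\varepsilon$ and the same lower facets.

Isolate each of the two boxes by cutting along $z_1+\dots+z_m=1$, then along its $2m$ lateral facets. This gives parallel nested partitions whose cell masses differ by $O(\varepsilon)$ in total. Later cuts take place inside pairs and add no discrepancy.

Apply Lemma A.4 repeatedly to the selected pairs, and stop a pair once its deformation exceeds $\tau$. All selected pairs have stopped after $k=\lfloor\log(\tau/\varepsilon)/\log\lambda\rfloor+1$ generations. Their deformations lie in $[\tau,\Lambda\tau]$, and their total mass is at least
$$
c\,\lambda^{-\kappa k}\ge c'\varepsilon^{\kappa}.
$$

Consider a stopped pair, rescaled so that $s_j=1$. The conditional laws of $z$ in its two boxes have densities on $\Sigma$ proportional to
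$$
\rho(z)\prod_j\big(1-(1-\theta)z_j\big)\qquad\text{and}\qquad\rho(z)\prod_j\big(1+\delta_j-(1-\theta)z_j\big),
$$
with the same normalizing constant. For $\delta\ne0$ the two polynomials have different zero sets, so the two laws differ.

The vector $\delta$ lies in the compact set defined by equality of masses, $\tau\le\|\delta\|_1\le\Lambda\tau$ and $\min_j\delta_j\ge-\theta$. By continuity, the $W_1$ distance between the two laws of $z$ is at least a constant $c''>0$. Projection on $z$ does not increase $W_1$, so Lemma A.3 gives
$$
\Omega_\mu(C\varepsilon)\ge c'c''\varepsilon^\kappa .
$$
It remains to note that $\kappa\le25/(d-1)$. ∎

### A.4 Proof of Theorem 4.2 (no splitting)

We use two independent test points, following Rogers and Wagner (1978). Let $Z_{n+1},Z_{n+2}$ be further independent observations. For $i\in J\subset\{1,\dots,n+2\}$, put
$$
\ell_i^J=g(Z_i)\,\mathsf R_{P_J}(S_i)\big(\{N\le\alpha\}\big)\in[0,1],
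$$
where $P_J$ is the empirical law of the scores indexed by $J$. With $I=\{1,\dots,n\}$, conditional independence gives
$$
\mathbb E(\mathrm{Out}_g-\mathrm{In}_g)^2=\mathbb E\prod_{k\in\{n+1,n+2\}}\Big(\ell_k^{I\cup\{k\}}-\frac1n\sum_{i\in I}\ell_i^I\Big). \tag{8}
$$

Let $J_*=\{1,\dots,n+2\}$, and suppose $|J|\ge n$. Then $\mathrm{TV}(P_J,P_{J_*})\le2/n$ and $P_J\wedge P_{J_*}\ge\frac1{n+2}\sum_{i\in J}\delta_{S_i}$. On the line, the $L^1$ distance between two distribution functions equals $W_1$. Exchangeability within $J$ therefore yields
$$
\int_0^1\mathbb E|\ell_i^J-\ell_i^{J_*}|\,d\alpha\le L\,\frac{n+2}{|J|}\,\Omega_\mu(2/n)\le2L\,\Omega_\mu(2/n).
$$
Both factors in (8) lie in $[-1,1]$. Replacing every index set there by $J_*$ thus changes the integral over $\alpha$ by at most $8L\,\Omega_\mu(2/n)$.

The variables $b_i=\ell_i^{J_*}$ are exchangeable. After the replacement, the right side of (8) equals
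$$
\frac1n\big(\mathbb Eb_1^2-\mathbb Eb_1b_2\big)=\frac1{2n}\,\mathbb E(b_1-b_2)^2\le\frac1{2n}.
$$
This proves the first inequality. The second follows from Theorem 2.5(d). ∎

## B Related works

*Stability of quantile maps.* Delalande and Mérigot (2023) bound $\|T_P-T_Q\|_{L^2(\mu)}$ by a power of a Wasserstein distance. For bounded targets, the sharp exponent $1/3$ in $W_2$ was obtained for uniform sources on convex bodies by OpenAI (2026), and for log-concave sources by Ruan (2026) and Wang and Wang (2026). Letrouit (2025) shows that Hölder bounds can fail for other sources. These estimates are expressed in the units of the scores, whereas ranks are unchanged when the scores are rescaled. Avella-Medina and González-Sanz (2024) study the breakdown point of the quantile map.

*Stability of rank maps.* If $\mu=e^{-W}$ with $D^2W\ge K\,\mathrm{Id}$ and $K>0$, Kolesnikov (2004) proves
$$
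\int\|R_P-R_Q\|^2\,dP\le\frac2K\,\mathrm{KL}(P\,\|\,Q).
$$
This bound is dimension-free, and it depends on the convexity of $W$. Theorem 3.1 shows that, in total variation, smoothness and positivity of the reference cannot by themselves give a dimension-free exponent.

*Origins of the arguments.* Lemma A.1 adapts the compensated integrability of Serre (2018). The additional step is to replace one coordinate by the difference of two transport potentials. Lemma A.3 is a hierarchical form of the degenerate limits of Carlier, Galichon and Santambrogio (2010). The iteration in Lemma A.4 is in the spirit of the laminate counterexamples of Conti, Faraco and Maggi (2005).

*Conformal prediction without splitting.* Ndiaye (2025) obtains exact marginal coverage by adding the candidate to a discrete assignment problem. Xu (2026, proof of Theorem 2) shows that, in the absence of ties, the masses of the resulting cells are Dirichlet distributed. For assignment ranks and $g\equiv1$, this is more precise than Theorem 4.2. These results describe the law of a new rank. They do not compare the ranks that one score receives under two different samples, which is what $\Omega_\mu$ controls.
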